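\documentclass[a4paper]{amsart}
\usepackage{mathtools}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\D{\mathcal{D}}
\newcommand\T{^{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\conv}{co}

\newtheorem*{prop0}{Proposition}
\newtheorem*{thm0}{Theorem}

\title[Finite Representation of Quantile Sets by an Epigraph
Inclusion]{Finite Representation of Multivariate Quantile Sets by an
  Inclusion of Epigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  L\"ohne and Wei{\ss}ing showed that a solution of a certain vector
  linear program describes an empirical cone quantile by finitely many
  inequalities. We give a short elementary proof. A point lies in the
  quantile set exactly when a convex epigraph attached to it contains
  the extended image of the program, and this inclusion can be tested
  on any solution. No duality theory and no analysis of faces is
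  needed.

  \smallskip
  \noindent
  \textbf{Key words and phrases:} cone quantiles, Tukey depth regions,
  vector linear programming, order statistics
\end{abstract}
\maketitle

\noindent
Consider real data \(X=\{x^1,\dots,x^N\}\), listed in ascending order
as \(x_{(1)}\leq\dots\leq x_{(N)}\). Here and below, repeated values
are counted with their multiplicity. Given \(p\in(0,1)\), put
\[
  k\coloneqq\lceil Np\rceil,\qquad \delta\coloneqq Np-k+1>0 .
\]
The \emph{empirical lower \(p\)-quantile} of \(X\) is
\(q^-_X(p)\coloneqq x_{(k)}\). Its link to linear programming is the
function
\[
  \phi_{X,p}(t)\coloneqq N(1-p)\,t+\sum_{i=1}^N (x^i-t)^+ ,
  \qquad t\in\R,
\]
where \(y^+\coloneqq\max\{0,y\}\). The following facts are classical,
see \cite{KoeBas78,RocUry02}; we include their proof.

\begin{prop0}
  The quantile \(q^-_X(p)\) minimizes \(\phi_{X,p}\), and it is the
  only minimizer if \(Np\notin\Z\). The minimal value is
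  \begin{equation}\label{eq:value}
    \min_{t\in\R}\phi_{X,p}(t)=\sum_{i=k}^N x_{(i)}-\delta\,x_{(k)} .
  \end{equation}
\end{prop0}
\begin{proof}
  The function \(\phi_{X,p}\) is continuous and piecewise affine, with
  right derivative \(\#\{i\mid x^i\leq t\}-Np\). For \(t<x_{(k)}\)
  this is at most \(k-1-Np<0\). For \(t\geq x_{(k)}\) it is at least
  \(k-Np\), which is non-negative, and positive if \(Np\notin\Z\).
  The value at \(x_{(k)}\) is
  \(N(1-p)x_{(k)}+\sum_{i=k}^N(x_{(i)}-x_{(k)})\), which gives
  \eqref{eq:value}.
\end{proof}

L\"ohne and Wei{\ss}ing \cite{LoeWei23} found a multivariate
counterpart: the cone quantiles of Hamel and Kostner \cite{HamKos18}
can be read off from a solution of a vector linear program. The purpose
of this note is a simpler proof of their theorem. The proof in
\cite{LoeWei23} follows the \emph{minimizer} of \(\phi\) along the
faces of a polyhedron. We work with the \emph{minimal value}
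\eqref{eq:value} instead. This one formula yields both the existence of
a solution and the representation of the quantile set. We first recall
the setting of \cite{LoeWei23}.

From now on \(X=\{x^1,\dots,x^N\}\subseteq\R^d\), and
\(w\T X\) stands for the real data \(w\T x^1,\dots,w\T x^N\). Let
\(C\subseteq\R^d\) be a line-free polyhedral convex cone and let \(c\)
be an interior point of \(C\) with \(c_d\neq0\). The admissible weights
form the polyhedron
\[
  B^+\coloneqq\{w\in\R^d\mid w\T c=1,\ w\T y\geq0
  \text{ for all } y\in C\}.
\]
It is a polytope: if \(C\) contains the closed ball of radius
\(\varepsilon>0\) about \(c\), then \(\varepsilon\|w\|\leq w\T c=1\)
on \(B^+\). The \emph{empirical lower \(C\)-quantile} of \(X\) is
\begin{equation}\label{eq:Q}
  Q^-_{X,C}(p)\coloneqq\bigcap_{w\in B^+}
  \bigl\{z\in\R^d\bigm| w\T z\geq q^-_{w\T X}(p)\bigr\}.
\end{equation}

For \(d=2\), finitely many weights that suffice in \eqref{eq:Q} are
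computed in \cite{HamKos22}. For general \(d\), they are obtained in
\cite{LoeWei23} from the problem
\begin{equation}\label{eq:vlp}\tag{VLP\(^*\)}
  \min\nolimits_K D(w,t)\qquad\text{s.t.}\quad
  (w,t)\in T\coloneqq B^+\times\R ,
\end{equation}
where \(K\coloneqq\{0\}^{d-1}\times\R_+\) and, with
\(\sigma\coloneqq c_d/|c_d|\),
\[
  D(w,t)\coloneqq
  \bigl(\sigma w_1,\dots,\sigma w_{d-1},\ \phi_{w\T X,p}(t)\bigr).
\]
This problem arises there as a geometric dual in the sense of
\cite{HeyLoe08}, but the primal problem will play no role for us. A
pair \((w,t)\in T\) is a \emph{\(K\)-minimizer} if
\(D(w,t)\notin D[T]+(K\setminus\{0\})\). The set
\(\D\coloneqq D[T]+K\) is called the \emph{extended image}. A finite
set \(\bar T\) of \(K\)-minimizers is a \emph{solution} of
\eqref{eq:vlp} if
\begin{equation}\label{eq:sol}
  \D=\conv D[\bar T]+K .
\end{equation}

We use three functions of the weight \(w\):
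\[
  q(w)\coloneqq q^-_{w\T X}(p),\qquad
  g(w)\coloneqq\min_{t\in\R}\phi_{w\T X,p}(t),\qquad
  s(w)\coloneqq\max_{\#I=N-k+1}\,\sum_{i\in I}w\T x^i ,
\]
where \(I\subseteq\{1,\dots,N\}\). As a maximum of linear functions,
\(s\) is convex. Its value is the sum of the \(N-k+1\) largest members
of \(w\T X\), so \eqref{eq:value} reads
\begin{equation}\label{eq:key}
  g(w)=s(w)-\delta\,q(w).
\end{equation}

Since \(c_d\neq0\), the map
\((w,r)\mapsto(\sigma w_1,\dots,\sigma w_{d-1},r)\) is an affine
bijection from \(\{w\mid w\T c=1\}\times\R\) onto \(\R^d\). We may
therefore write the points of the image space as pairs \((w,r)\). Then
\(D(w,t)=(w,\phi_{w\T X,p}(t))\), and adding an element of \(K\) means
increasing \(r\). Consequently, \(\D\) is the epigraph of \(g\) over
\(B^+\),
\begin{equation}\label{eq:epi}
  \D=\{(w,g(w))\mid w\in B^+\}+K ,
\end{equation}
and \((w,t)\in T\) is a \(K\)-minimizer if and only if
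\(D(w,t)=(w,g(w))\).

\begin{thm0}[L\"ohne and Wei{\ss}ing \cite{LoeWei23}]
  Let \(X\), \(C\) and \(c\) be as above, and let \(p\in(0,1)\) satisfy
  \(Np\notin\Z\). Then a solution of \eqref{eq:vlp} exists, and for
  every solution \(\bar T\),
  \begin{equation}\label{eq:main}
    Q^-_{X,C}(p)=\bigcap_{(w,t)\in\bar T}\{z\in\R^d\mid w\T z\geq t\}.
  \end{equation}
\end{thm0}
\begin{proof}
  \emph{Existence.} The polytopes
  \(\{w\in B^+\mid w\T x^{\pi(1)}\leq\dots\leq w\T x^{\pi(N)}\}\), one
  for each permutation \(\pi\), cover \(B^+\). Let \(V\) be the finite
  set of all their vertices. By \eqref{eq:value}, \(g\) is linear on
  each of these polytopes, so every point \((w,g(w))\), \(w\in B^+\),
  is a convex combination of the points \((v,g(v))=D(v,q(v))\),
  \(v\in V\). By \eqref{eq:epi}, the set of \(K\)-minimizers
  \(\{(v,q(v))\mid v\in V\}\) thus satisfies ``\(\subseteq\)'' in
  \eqref{eq:sol}. It satisfies ``\(\supseteq\)'' because \(\D\) is
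  convex, \(\phi_{w\T X,p}(t)\) being jointly convex in \((w,t)\).

  \emph{Representation.} Let \(\bar T\) be any solution and let
  \(z\in\R^d\). The epigraph
  \[
    E_z\coloneqq\{(w,r)\in B^+\times\R\mid r\geq s(w)-\delta\,w\T z\}
  \]
  is convex, and \(E_z+K=E_z\). For \(w\in B^+\), equation
  \eqref{eq:key} and \(\delta>0\) give
  \begin{equation}\label{eq:test}
    (w,g(w))\in E_z\iff w\T z\geq q(w).
  \end{equation}
  Hence
  \begin{align*}
    z\in Q^-_{X,C}(p)
    &\iff \D\subseteq E_z
    &&\text{by \eqref{eq:Q}, \eqref{eq:epi}, \eqref{eq:test}}\\
    &\iff D[\bar T]\subseteq E_z
    &&\text{by \eqref{eq:sol}}\\
    &\iff w\T z\geq q(w)\text{ for all }(w,t)\in\bar T
    &&\text{by \eqref{eq:test},}
  \end{align*}
  where the last step uses \(D(w,t)=(w,g(w))\) on \(\bar T\). As
  \(Np\notin\Z\), the proposition shows that \(q(w)=t\) for all
  \((w,t)\in\bar T\).
\end{proof}

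The assumption \(Np\notin\Z\) entered only in the last sentence. For
arbitrary \(p\in(0,1)\), therefore, \eqref{eq:main} holds for the
solution constructed above, and it holds for every solution once each
\(t\) is replaced by \(q(w)\). This replacement cannot be omitted. For
\(X=\{0,1\}\subseteq\R\), \(p=1/2\), \(C=\R_+\) and \(c=1\), the set
\(\bar T=\{(1,1)\}\) is a solution, whereas
\(Q^-_{X,C}(p)=[0,\infty)\).

The \emph{Tukey depth region} \(Q^-_{X,\{0\}}(p)\), see
\cite{Tukey75,HamKos18}, is given by \eqref{eq:Q} with \(w\) ranging
over all of \(\R^d\). It is covered by the lifting used in
\cite{LoeWei23}. Put \(\ell(x)\coloneqq(x,-x_1-\dots-x_d)\) and
\(\lambda(w)\coloneqq(w_1-w_{d+1},\dots,w_d-w_{d+1})\), so that
\(w\T\ell(x)=\lambda(w)\T x\). For \(C=\R^{d+1}_+\) and
\(c=(1,\dots,1)\), the set \(\lambda[B^+]\) is a simplex with the
origin in its interior. Since \(q\) is positively homogeneous,
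\(z\in Q^-_{X,\{0\}}(p)\) is equivalent to
\(\ell(z)\in Q^-_{\ell(X),C}(p)\). If \(Np\notin\Z\), any solution
\(\bar T\) for the lifted data thus describes the depth region by the
inequalities \(\lambda(w)\T z\geq t\), \((w,t)\in\bar T\).

We close with a comparison to earlier work. The only previous proof of
the theorem that we know of is the one in \cite{LoeWei23}. It obtains a
solution from an existence theorem for the primal program
\cite{LoeWei16} together with geometric duality \cite{HeyLoe08}. It
then decomposes a \(K\)-minimal point of \(\D\) into the vertices of a
face, transfers this decomposition to a formulation with \(N\)
auxiliary variables, and uses the uniqueness of the scalar minimizer to
show that the quantiles combine with the same coefficients. Here,
sorting the data replaces the two cited theorems, and the equivalence
\eqref{eq:test} replaces the remaining steps. For Tukey regions,
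\cite{LoeWei23} also points out a route through the parametric linear
programs of \cite{HalPaiSim10}.

The ingredients of our argument have their own history. Up to the
factor \(N(1-p)\), the function \(g\) is the conditional value-at-risk
of \(w\T X\) \cite{RocUry02}. Identity \eqref{eq:key} is a form of the
representation of a discrete quantile as a difference of convex
functions, used in portfolio optimization by Wozabal, Hochreiter and
Pflug \cite{WozHocPfl10}. In a similar spirit to our test on
\(\bar T\), Noyan and Rudolf \cite{NoyRud13} reduce a comparison of
conditional values-at-risk over a polyhedral set of weights to finitely
many weights. Subdividing the weights by the order of the projected
data is a standard device, see for instance
\cite{HamKos22,MosLanBaz09}. What this note adds is the observation
that \eqref{eq:key} turns membership in the quantile set into the
inclusion \(\D\subseteq E_z\), after which \eqref{eq:main} follows from
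the definition of a solution.

\end{document}
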